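# BACKFITTING VERSUS PROFILING WITHOUT DIFFERENTIABILITY IN THE PARAMETER OF INTEREST

Claude

*Autonomous unpublished manuscript*

*Abstract:* We compare backfitting and profiling for criterion functions that are Lipschitz in a nuisance function $\theta$ of a scalar covariate, but may have cusps or jumps in the parameter of interest $\beta$. The function $\theta$ is estimated by local linear smoothing. We assume moment and bandwidth conditions, smoothness of certain expected values, and a Gaussian local limit for the criterion. We obtain the joint limit law of the profile estimator and the set of outputs of the backfitting algorithm started near the true $\beta$. This gives a necessary and sufficient condition for the two methods to be asymptotically equivalent. When the smoothing bias is negligible, the equivalence known for root-$n$ problems extends to expected criteria with a peak sharper than quadratic. If the peak is quadratic and the rate is slower than root-$n$, backfitting has a finite random number of limits, whose mean is exactly the ratio of the determinants of the unprofiled and profiled Hessians. We apply the results to median regression and to change point models.

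*Key words and phrases:* Backfitting, change points, cube root asymptotics, cusps, fractional Brownian motion, kernel estimation, profile methods, proximal maps, semiparametric estimation, undersmoothing.

## 1. Introduction

Suppose that a parameter $\beta_0$ and a function $\theta_0(\cdot)$ are defined by maximizing an expected criterion. This paper determines when backfitting and profiling agree asymptotically if the criterion need not be differentiable, or even continuous, in $\beta$.

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, with $X\in[0,1]$. The criterion $\mathcal L(y,\beta,\theta)$ is defined for $\beta$ in a compact set $\mathcal B\subset\mathbb R^q$ and $\theta$ in a compact convex set $\Theta\subset\mathbb R^p$. Let $\theta_0(x,\beta)$ maximize $E\{\mathcal L(Y,\beta,\theta)\mid X=x\}$, and let $\widehat\theta(x,\beta)$ be a kernel estimator of it. Put
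$$Q(\beta',\beta)=E\mathcal L\{Y,\beta',\theta_0(X,\beta)\},\qquad Q_n(\beta',\beta)=n^{-1}\sum_{i=1}^n\mathcal L\{Y_i,\beta',\widehat\theta(X_i,\beta)\}.$$
The target $\beta_0$ maximizes $Q(\beta,\beta)$, and $\theta_0(x)=\theta_0(x,\beta_0)$.

A guiding example is the varying coefficient change point criterion, with $Y=(\mathcal Y,Z)$ and
$$\mathcal L(Y,\beta,\theta)=-\tfrac12\{\mathcal Y-\theta_1-\theta_2(Z-\beta)_+^\lambda\}^2,\tag{1}$$
where $z_+^\lambda=z^\lambda I(z>0)$. For $0<\lambda<1/2$ the derivative in $\beta$ is not square integrable, and for $\lambda=0$ the criterion is a step function of $\beta$.

Backfitting (Buja, Hastie and Tibshirani (1989)) starts from a value $\beta^{(0)}$ and takes $\beta^{(j+1)}$ to maximize $Q_n(\cdot,\beta^{(j)})$. The profile estimator $\widehat\beta_{PR}$ (Severini and Wong (1992)) maximizes $Q_n(\beta,\beta)$. Both maximizations are over $\mathcal B$, and we allow an error of $n^{-2}$ in the value attained.

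Opsomer and Ruppert (1999) showed that the methods are equivalent in the partially linear model if backfitting is undersmoothed. Hu, Wang and Carroll (2004) showed that this can fail for clustered data. The closest work to ours is Van Keilegom and Carroll (2007). Building on Chen, Linton and Van Keilegom (2003), they established a common normal limit for general criteria whose scores in $\beta$ and $\theta$ may be discontinuous but are square integrable.

Root-$n$ theory was taken further by Ichimura and Lee (2010) and Cattaneo and Jansson (2018). Andresen and Spokoiny (2015) and Spokoiny (2025) proved that alternating maximization reproduces the joint maximizer for smooth, locally quadratic criteria. Outside the root-$n$ setting, Delsol and Van Keilegom (2020) gave high-level conditions for a semiparametric M-estimator to have a limit of the type studied by Kim and Pollard (1990). Their results concern a maximizer of a single criterion. We know of no limit theory for backfitting in such problems.

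Here we remove differentiability in $\beta$ from the comparison. We show that backfitting behaves in the limit like a proximal point iteration on the profile criterion. We identify the limit of its set of outputs, compute the mean measure of that set, and deduce exactly when the methods are equivalent. The normal limit of Van Keilegom and Carroll (2007) appears as one case.

We assume no properties of $\widehat\theta$, but derive them, and we never estimate its derivative in $\beta$. In return we require moments of all orders and work with a specific smoother and range of bandwidths. Thus, in the root-$n$ case, neither our conditions nor those of Van Keilegom and Carroll imply the other. We do not cover criteria that jump in $\theta$, or non-Gaussian local limits such as that of a correctly specified jump model.

Section 2 states the results and Section 3 gives two applications. The conditions and proofs are in Appendix A for backfitting and Appendix B for profiling.

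## 2. Main Results

Let $K$ be a kernel, $K_h(u)=h^{-1}K(u/h)$, and $h=c_hn^{-a}$ with $c_h>0$ and $0<a<1/3$. Put $N=\lceil h^{-1}\log n\rceil$. At each grid point $x\in\{0,1/N,\ldots,1\}$, maximize
$$n^{-1}\sum_{i=1}^nK_h(X_i-x)\mathcal L\{Y_i,\beta,l(X_i)\}\tag{2}$$
over affine maps $l:[x-h,x+h]\cap[0,1]\to\Theta$. Let $\widehat\theta(x,\beta)$ be the value at $x$ of any maximizer, and interpolate linearly between grid points.

Define $\ell_\beta=\mathcal L\{Y,\beta,\theta_0(X,\beta)\}-\mathcal L\{Y,\beta_0,\theta_0(X)\}$. The problem is described by two exponents, $1<\gamma\le2$ and $0<H\le\gamma/2$, such that, as $u\to0$ and $\delta\downarrow0$,
$$E\ell_{\beta_0+u}=-\Gamma(u)+o(|u|^\gamma),\qquad \delta^{-2H}E(\ell_{\beta_0+\delta b}-\ell_{\beta_0+\delta b'})^2\to v(b-b').\tag{3}$$
Here $\Gamma$ and $v$ are continuous, positive off the origin, and positively homogeneous of degrees $\gamma$ and $2H$. If $\gamma=2$ we require $\Gamma(u)=u^TGu/2$, with $G$ symmetric. The rate of convergence is
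$$\delta_n=n^{-1/(2\gamma-2H)}.$$
Regular problems have $(\gamma,H)=(2,1)$, and cube root problems have $(\gamma,H)=(2,1/2)$.

Let $W$ be the continuous centered Gaussian process with $W(0)=0$ and $\mathrm{var}\{W(b)-W(b')\}=v(b-b')$. Let $b^*$ be the maximizer of $W-\Gamma$.

Write $\Psi(x,\beta,\theta)$ for the gradient in $\theta$ of $E\{\mathcal L(Y,\beta,\theta)\mid X=x\}$. Let $A(x)$ and $-J(x)$ be the derivatives of $\Psi$ in $\beta$ and $\theta$ at $\{\beta_0,\theta_0(x)\}$. With $\kappa_2=\int u^2K(u)\,du$, define
$$C=E\{(A^TJ^{-1}A)(X)\},\qquad B=\tfrac12\kappa_2E\{A(X)^T\theta_0''(X)\},\qquad \tau=\lim h^2\delta_n^{1-\gamma}\in[0,\infty].$$
Set $C_*=C$ if $\gamma=2$ and $C_*=0$ otherwise. For $\tau<\infty$, put $\mu=\tau B$ and $\mathbb Z(b)=W(b)-\Gamma(b)+\mu^Tb$, and define
$$T(b)=\operatorname*{arg\,max}_u\big\{\mathbb Z(u)-\tfrac12(u-b)^TC_*(u-b)\big\},\qquad \mathcal F=\{b:b\in T(b)\}.\tag{4}$$
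The set $\mathcal F$ contains the maximizer of $\mathbb Z$.

Finally, fix integers $j_n$ with $j_n/\log n\to\infty$. For $\mathcal U\subset\mathcal B$, let $\mathcal F_n(\mathcal U)$ be the closure of the set of all values $\delta_n^{-1}(\beta^{(j)}-\beta_0)$, $j\ge j_n$, taken by backfitting sequences with $\beta^{(0)}\in\mathcal U$. Sets converge in the Hausdorff metric.

**Theorem 2.1.** *Assume* (A1)–(A5).

(i) *If $\tau<\infty$, there is a fixed neighborhood $\mathcal U$ of $\beta_0$ such that $\mathcal F_n(\mathcal U)\xrightarrow{d}\mathcal F$. If, in addition, no $\beta\ne\beta_0$ maximizes $Q(\cdot,\beta)$, then $\mathcal F_n(\mathcal B)\xrightarrow{d}\mathcal F$.*

(ii) *Suppose $\tau<\infty$, $q=1$ and $C_*>0$. For a fixed start $\beta^{(0)}\in\mathcal U$, $\delta_n^{-1}(\beta^{(j_n)}-\beta_0)$ converges in distribution to $\min\mathcal F$ if $\beta^{(0)}<\beta_0$, and to $\max\mathcal F$ if $\beta^{(0)}>\beta_0$.*

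(iii) *If $\tau=\infty$ and $B\ne0$, then $\sup\{|b|:b\in\mathcal F_n(\mathcal U)\}\to\infty$ in probability for every nonempty $\mathcal U$.*

**Theorem 2.2.** *Assume* (A1)–(A5) *and the bandwidth condition* (PR), *which holds whenever $1/6<a<1/4$. Then $\delta_n^{-1}(\widehat\beta_{PR}-\beta_0)\xrightarrow{d}b^*$. This holds jointly with Theorem* 2.1(i) *and* (ii) *when these apply, even if the two methods use different bandwidths.*

The next result describes $\mathcal F$. For $\gamma=2$, let $D=G+C$. This is the curvature of the expected criterion when $\theta$ is held at $\theta_0$, whereas $G$ is its curvature after profiling.

**Theorem 2.3.** *Assume* (A1)–(A5) *and $\tau<\infty$. If $\gamma<2$ or $H=1$, then $\mathcal F$ is almost surely a single point. If $\gamma=2$ and $H<1$, then for every measurable $\varphi\ge0$,*
$$E\sum_{b\in\mathcal F}\varphi(b)=\frac{\det D}{\det G}\,E\varphi\{G^{-1}(DU+\mu)\},\tag{5}$$
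*where $U$ maximizes $W(u)-u^TDu/2$. In particular, the expected number of points of $\mathcal F$ is then $\det D/\det G$.*

Call the methods *equivalent* if $\sup_{b\in\mathcal F_n(\mathcal U)}|b-\delta_n^{-1}(\widehat\beta_{PR}-\beta_0)|\to0$ in probability for all sufficiently small neighborhoods $\mathcal U$ of $\beta_0$.

**Corollary 2.1.** *Assume* (A1)–(A5), *let the profiling bandwidth satisfy* (PR), *and compute $\tau$ from the backfitting bandwidth. Suppose $\tau<\infty$ or $B\ne0$. Then the methods are equivalent if and only if both of the following hold:*

(a) *$\tau=0$ or $B=0$;*

(b) *$H=1$, or $\gamma<2$, or $C=0$.*

If $H=1$, then $v(b)=b^T\Sigma b$ and $b^*$ is $\mathrm{Normal}(0,G^{-1}\Sigma G^{-1})$, and $\tau=0$ means $nh^4\to0$. These are the limit and the undersmoothing condition of Van Keilegom and Carroll (2007). A failure of (b), in contrast, is not repaired by undersmoothing.

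The expected count in Theorem 2.3 depends on neither $H$ nor $v$. For $q=1$ and $\mu=0$, self-similarity shows that the measure (5), normalized to have mass one, is the law of
$$(D/G)^{(1-H)/(2-H)}\,b^*.\tag{6}$$
In this sense the backfitting limits are more dispersed than the profile limit, by a factor that tends to one as $H\uparrow1$. If also $C>0$, then $\min\mathcal F\le b^*\le\max\mathcal F$, and by symmetry each inequality is strict with positive probability. Hence the laws in Theorem 2.1(ii) differ from that of $b^*$.

Proximal interpretations of alternating algorithms are familiar; see Chrétien and Hero (2000) for the EM algorithm. The proof of (5) follows the idea of Kac–Rice counts for smooth random fields (e.g., Fyodorov (2005)). As $W$ is not differentiable, we apply that idea to the argmax process, whose stationarity was exploited by Groeneboom (1989), and use the parametrization of monotone sets due to Minty (1962).

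## 3. Applications

We first revisit a root-$n$ model, and then turn to (1). In both, $\Theta$ is a sufficiently large ball and (A1) is assumed.

### 3.1. Partially linear median regression

Let $\mathcal Y=Z^T\beta_0+\theta_0(X)+\epsilon$, with $Z$ bounded and $\mathrm{med}(\epsilon\mid X,Z)=0$. Take $\mathcal L=|\mathcal Y|-|\mathcal Y-Z^T\beta-\theta|$. Suppose that the conditional density of $\epsilon$ is bounded, continuous and positive, with value $f_0=f_0(X,Z)$ at zero. Suppose also that $\Psi$ is three times continuously differentiable, that $\beta_0$ is interior to $\mathcal B$, and that $\Sigma=E(\widetilde Z\widetilde Z^T)$ is nonsingular, where $\widetilde Z=Z-E(f_0Z\mid X)/E(f_0\mid X)$.

The score in $\theta$ is the sign of the residual, and the score in $\beta$ is $Z$ times this sign. Perturbations of size $\delta$ change the sign with probability $O(\delta)$. This gives (A2) and (A3) with $H=1$ and $s=1/2$. The implicit function theorem gives (A4). The function $E\ell_\beta$ is concave, and (3) holds with $\gamma=2$, $G=2E(f_0\widetilde Z\widetilde Z^T)$ and $v(b)=b^T\Sigma b$, so (A5) holds.

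Thus the limit is $\mathrm{Normal}(0,G^{-1}\Sigma G^{-1})$ for profiling when $1/6<a<1/4$, and for backfitting when $1/4<a<1/3$. At $a=1/4$ the backfitting limit has mean $c_h^2G^{-1}B$, where $B=-\kappa_2E\{f_0Z\theta_0''(X)\}$.

### 3.2. Varying coefficient change point models

Van Keilegom and Carroll (2007) motivated (1) by dose-response curves with a general exponent, and analyzed $\lambda=1$. We take $0\le\lambda<1/2$. For parametric counterparts, see Banerjee and McKeague (2007) and Chernoyarov, Dachian and Kutoyants (2018).

Let $(X,Z)$ have a positive, infinitely differentiable density on $[0,1]^2$, and let $\mathcal B\subset(0,1)$ be an interval with $\beta_0$ in its interior. Suppose that, given $(X,Z)$, $\mathcal Y$ has bounded moments of every order and a continuous positive variance. Suppose also that $\theta_{02}\not\equiv0$.

Write $\phi_\beta(z)=(z-\beta)_+^\lambda$, $g_\beta=\{1,\phi_\beta(Z)\}^T$ and $H=\lambda+1/2$. The function $\phi_\beta$ is monotone in $\beta$, and
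$$\int_{\mathbb R}(\phi_\beta-\phi_{\beta'})^2=k_\lambda|\beta-\beta'|^{2H},\qquad\int_0^1|\phi_\beta-\phi_{\beta'}|=O(|\beta-\beta'|),\tag{7}$$
with $0<k_\lambda<\infty$. Hence (A2) and (A3) hold with $s=H$.

The first integral in (7) concentrates near $\beta_0$ as $\beta,\beta'\to\beta_0$, while the variation of $\theta_0(\cdot,\beta)$ contributes only $O(\delta)=o(\delta^H)$ in $L_2$. In both cases below it follows that $v(b)$ is a positive multiple of $|b|^{2H}$, so $W$ is a fractional Brownian motion. Further,
$$\Psi(x,\beta,\theta)=E(\mathcal Yg_\beta\mid X=x)-E(g_\beta g_\beta^T\mid X=x)\theta.$$
The last matrix is positive definite, and the substitution $z=\beta+(1-\beta)w$ shows that it is smooth in $(x,\beta)$.

*A correctly specified cusp.* Let $\lambda>0$ and $E(\mathcal Y\mid X,Z)=\theta_0(X)^Tg_{\beta_0}$, with $\theta_0$ twice continuously differentiable. The second relation in (7) gives the Lipschitz requirements of (A4). The identity $2\phi_\beta\phi_{\beta_0}=\phi_\beta^2+\phi_{\beta_0}^2-(\phi_\beta-\phi_{\beta_0})^2$ gives (A4)(iii) with $\gamma=2H$. Moreover,
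$$E\ell_\beta=-\tfrac12E[\theta_{02}^2(X)\{\phi_\beta(Z)-\phi_{\beta_0}(Z)\}^2]\{1+o(1)\}.$$
Since $1,\phi_\beta,\phi_{\beta_0}$ are linearly independent for $\beta\ne\beta_0$, (A5) holds, with $\kappa=\lambda$.

The rate is $\delta_n=n^{-1/(2\lambda+1)}$, and $\tau=0$ if and only if $a>\lambda/(2\lambda+1)$. Suppose $B\ne0$, as happens when $\theta_{02}\equiv1$ and $\theta_{01}''>0$. Then, with $h\propto n^{-1/5}$ for both methods, they are equivalent if and only if $\lambda<1/3$.

*A working model for a smooth regression.* Let $E(\mathcal Y\mid X,Z)$ be infinitely differentiable. Then $\Psi$, $\theta_0(x,\beta)$ and $E\ell_\beta$ are smooth. If $\beta_0$ is the unique maximizer and $G>0$, all conditions hold with $\gamma=2$ and $\delta_n=n^{-1/(3-2\lambda)}$. When $C>0$, the methods are not equivalent even if $\tau=0$.

For instance, take $\lambda=0$ and $h\propto n^{-1/5}$, so that $\tau=0$. Let $Z$ be uniform and independent of $X$, and let $E(\mathcal Y\mid X,Z)=m_1(X)+m_2(X)Z$ with $m_2\not\equiv0$. Then
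$$\theta_0(\cdot,\beta)=(m_1+m_2\beta/2,\ m_2/2)^T,\qquad\beta_0=1/2,\qquad G=C=Em_2^2(X)/4.$$
On the scale $n^{-1/3}$, backfitting therefore has exactly two limits on average, and the factor in (6) is $2^{1/3}$.

## Appendix A. Proofs for Backfitting

Let $\|g\|_*^2=\sup_xE(g^2\mid X=x)$. The letters $c$ and $M$ denote positive constants that may change from line to line.

**(A1)** $X$ has a continuous positive density $f$ on $[0,1]$. $K$ is a symmetric density, supported and continuous on $[-1,1]$. The bandwidth is $h=c_hn^{-a}$ with $0<a<1/3$.

**(A2)** There is a function $\psi$ such that, for $\theta,\theta+w\in\Theta$,
$$\mathcal L(y,\beta,\theta+w)-\mathcal L(y,\beta,\theta)=\int_0^1w^T\psi(y,\beta,\theta+zw)\,dz.$$
Also $|\mathcal L|+|\psi|\le F(y)$, where $F\ge1$ and $\|F^k\|_*<\infty$ for all $k$.

**(A3)** For some $s\in[1/2,1]$ the following hold uniformly in the parameters and in $\delta>0$. The suprema are over $|\beta'-\beta|+|\theta'-\theta|\le\delta$.

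(i) $\|\sup|\mathcal L(Y,\beta',\theta')-\mathcal L(Y,\beta,\theta)|\,\|_*\le M\delta^H$.

(ii) $\|\sup|\psi(Y,\beta',\theta')-\psi(Y,\beta,\theta)|\,\|_*\le M\delta^s$.

(iii) $\|\mathcal L(Y,\beta,\theta')-\mathcal L(Y,\beta_0,\theta')-\mathcal L(Y,\beta,\theta)+\mathcal L(Y,\beta_0,\theta)\|_*\le M|\beta-\beta_0|^H|\theta'-\theta|^{1/2}$.

**(A4)** The following hold uniformly in all arguments.

(i) $\Psi(x,\beta,\theta)=E\{\psi(Y,\beta,\theta)\mid X=x\}$ has a derivative in $\theta$ that is continuous in $x$ and Lipschitz in $(\beta,\theta)$.

(ii) $\theta_0(x,\beta)$ is interior to $\Theta$. This function and its second derivative in $x$ are continuous in $x$ and Lipschitz in $\beta$. Also
$$E[\mathcal L(Y,\beta,\theta)-\mathcal L\{Y,\beta,\theta_0(x,\beta)\}\mid X=x]\le-c|\theta-\theta_0(x,\beta)|^2.$$

(iii) $\Psi\{x,\beta,\theta_0(x)\}=A(x)(\beta-\beta_0)+O(|\beta-\beta_0|^\gamma)$, with $A$ continuous.

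**(A5)** $\beta_0$ is interior to $\mathcal B$, $E\ell_\beta<0$ for $\beta\ne\beta_0$, and (3) holds as described in Section 2. If $\gamma=2H$, then $|\ell_\beta|\le MF|\beta-\beta_0|^\kappa$ for some $\kappa>0$.

Condition (A3) is a local $L_2$ continuity condition of the kind used by Chen, Linton and Van Keilegom (2003). Its third part replaces continuity of the score in $\beta$. Condition (A4) involves only expected values, and (A5) concerns a parametric problem.

From now on $\beta_0=0$, and we omit the arguments $X$ and $Y$. Let $P_n$ be the empirical measure, and let $P$ denote expectation with estimated functions held fixed. Probabilities are outer probabilities where necessary. Write
$$t=|\beta|,\quad\theta_\beta=\theta_0(\cdot,\beta),\quad e_\beta=\widehat\theta(\cdot,\beta)-\theta_\beta,\quad\psi_0=\psi(0,\theta_0),\quad\eta=J^{-1}A,$$
$$m=nh,\qquad\alpha=h^2+m^{-1/2},\qquad\omega(t)=\alpha t+m^{-1/2}t^s+m^{-1}.$$
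By (A1), $\alpha/h=O(n^{-c})$ and eventually $m\ge n^{2/3}$. We write $\xi\prec\xi'$, or $\xi=O_\prec(\xi')$, if $|\xi|/\xi'=O_P(n^\varepsilon)$ for every $\varepsilon>0$, uniformly in all parameters involved.

By (A4), $J$ is symmetric and uniformly positive definite, and $\Psi(\beta,\theta_\beta)=0$. Integrating the derivative of $\Psi$ in $\theta$ gives
$$\Psi(\beta,\theta_\beta+w)-\Psi(0,\theta_0+w')=-J(w-w')+O\{(|w|+|w'|)(t+|w-w'|)\}\tag{8}$$
for small $w,w'$, as well as
$$\Psi(\beta,\theta_0+w)-\Psi(0,\theta_0+w)=A\beta+O(t^\gamma+t|w|),\qquad\theta_\beta-\theta_0=\eta\beta+O(t^\gamma).\tag{9}$$

The first lemma handles the empirical processes that involve $\widehat\theta$.

**Lemma A.1.** *Assume* (A2). *Let $\mathcal H_n$ have envelope $MF$ and be covered by $O(n^M)$ brackets of $L_2(P)$-size $n^{-2}$. Uniformly over $g\in\mathcal H_n$ and $\varrho\ge1/n$ such that $|g|\le\varrho F$,*
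$$(P_n-P)g\prec n^{-1/2}(Pg^2)^{1/2}+\varrho/n.$$

**Proof.** It suffices to consider the $O(\log n)$ dyadic values of $\varrho$ in $[1/n,2M]$. Clip each bracket endpoint at $\pm\varrho F$, and call the result $\bar g$. Multiplying $\bar g$ by $I(F\le n^\varepsilon)$ changes its mean by $O(n^{-2})$ and, with probability tending to one, changes no empirical mean. Bernstein's inequality and a union bound give, simultaneously for all endpoints,
$$(P_n-P)\bar g=O_P\{(P\bar g^2\,n^{-1}\log n)^{1/2}+\varrho n^{\varepsilon-1}\log n\}.$$
Passing from the endpoints to $g$ costs $O_P(n^{-2})$, and $n^{-2}\le\varrho/n$. ∎

The functions used below are built from $\mathcal L$ and $\psi$, with bounded weights. On a kernel window or a grid cell, their arguments depend in a Lipschitz way on a bounded parameter of fixed dimension. In particular, $\widehat\theta(\cdot,\beta)$ is determined on a cell by two points of $\Theta$. By (A3)(i) and (ii), a grid of polynomial size in this parameter supplies the required brackets.

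A window or cell has probability $O(h)$, and there are $N\prec h^{-1}$ cells. Applying Lemma A.1 on a window, or on each cell and summing, we obtain
$$(P_n-P)\{K_h(X-x)g\}\prec m^{-1/2}\|g\|_*+\varrho/m,\qquad(P_n-P)g\prec m^{-1/2}\|g\|_*+\varrho/m.\tag{10}$$
Here $x$ is a grid point, and in the second bound the parameter may differ from cell to cell.

**Lemma A.2.** *Assume* (A1)–(A4). *Uniformly in $x$ and $\beta$, $e_\beta(x)\prec\alpha$ and $e_\beta(x)-e_0(x)\prec\omega(t)$. Moreover,*
$$P(A^Te_0)=h^2B+P_n(\eta^T\psi_0)+o_P(h^2+n^{-1/2}).\tag{11}$$

**Proof.** Fix a grid point $x$; all bounds are uniform over these points. Write $K_h=K_h(X-x)$ and $\Pi=\{I_p,\ h^{-1}(X-x)I_p\}$. Let $\theta_\beta+\rho_\beta$ be the tangent line to $\theta_\beta$ at $x$. On the window, $|\rho_\beta|\le Mh^2$ and $|\rho_\beta-\rho_0|\le Mh^2t$. Define
$$L_\beta(\zeta)=P_n\{K_h\mathcal L(\beta,\theta_\beta+\rho_\beta+\Pi\zeta)\},\qquad S_\beta(\zeta)=P_n\{K_h\Pi^T\psi(\beta,\theta_\beta+\rho_\beta+\Pi\zeta)\}.$$
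Problem (2) maximizes $L_\beta$ over a bounded convex set that eventually contains a fixed ball about zero. If $\widehat\zeta_\beta$ is the maximizer, its first block is $e_\beta(x)$. The matrices $P(K_h\Pi^T\Pi)$ and $\bar J=P(K_h\Pi^TJ\Pi)$ are uniformly positive definite, because one half of each window lies in $[0,1]$.

By (A4)(ii) and (10),
$$0\le L_\beta(\widehat\zeta_\beta)-L_\beta(0)\le-c|\widehat\zeta_\beta|^2+Mh^4+O_\prec(m^{-1/2}|\widehat\zeta_\beta|+m^{-1}).$$
Hence $\widehat\zeta_\beta\prec\alpha$. For $\zeta,\zeta'\prec\alpha$, (8), (A3)(ii) and (10) give
$$S_\beta(\zeta)-S_0(\zeta')=-\bar J(\zeta-\zeta')+O_\prec\{\omega(t+|\zeta-\zeta'|)\}.\tag{12}$$

Put $\bar\zeta=(\widehat\zeta_\beta+\widehat\zeta_0)/2$ and $d=(\widehat\zeta_\beta-\widehat\zeta_0)/2$. Comparing both maximizers with their midpoint,
$$\begin{aligned}0&\le L_\beta(\bar\zeta+d)-L_\beta(\bar\zeta)+L_0(\bar\zeta-d)-L_0(\bar\zeta)\\&=d^T\int_0^1\{S_\beta(\bar\zeta+zd)-S_0(\bar\zeta-zd)\}\,dz=-d^T\bar Jd+|d|\,O_\prec\{\omega(t+2|d|)\}.\end{aligned}$$
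Thus $|d|\prec\omega(t)+\alpha|d|+m^{-1/2}|d|^{1/2}$. Since $\alpha=O(n^{-c})$ and $\omega(t)\ge m^{-1}$, this gives $d\prec\omega(t)$. The interpolation errors of $\theta_\beta$ and $\theta_\beta-\theta_0$ are $O(N^{-2})$ and $O(tN^{-2})$, and $N^{-2}=o(h^2)$. The first two assertions follow.

For (11), another use of (8) and (10) gives
$$S_0(0)=P_n(K_h\Pi^T\psi_0)-P(K_h\Pi^TJ\rho_0)+O_\prec\{\omega(\alpha)\}.$$
In particular $\widetilde\zeta=\bar J^{-1}S_0(0)\prec\alpha$. With $d=\widehat\zeta_0-\widetilde\zeta$, (12) yields
$$0\le L_0(\widehat\zeta_0)-L_0(\widetilde\zeta)=-\tfrac12d^T\bar Jd+|d|\,O_\prec\{\omega(\alpha)\},$$
so $d\prec\omega(\alpha)$. Now $\omega(\alpha)\le2h^4+3/m+n^{-1/2}(\alpha/h)^{1/2}$. Therefore
$$\widehat\zeta_0=\bar J^{-1}P_n(K_h\Pi^T\psi_0)-\bar J^{-1}P(K_h\Pi^TJ\rho_0)+o_P(h^2+n^{-1/2}).\tag{13}$$

For $x\in[h,1-h]$ we have $\bar J=f(x)\,\mathrm{diag}\{J(x),\kappa_2J(x)\}+o(1)$ and $\rho_0=-\frac12(X-x)^2\theta_0''(x)+o(h^2)$. The first block of the nonrandom term in (13) is thus $\frac12\kappa_2h^2\theta_0''(x)+o(h^2)$. At the remaining grid points it is $O(h^2)$. Its contribution to $P(A^Te_0)$ is $h^2B+o(h^2)$.

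Let $\bar A_k$ be the integral of $Af$ against the interpolating hat function at $x_k=k/N$. The random term in (13) contributes $P_n(\eta_n^T\psi_0)$, where
$$\eta_n(X)^T=\sum_k\bar A_k^T(I_p,0)\bar J_k^{-1}K_h(X-x_k)\Pi_k^T.$$
The functions $\eta_n$ are nonrandom and uniformly bounded. They converge to $\eta$ on $(0,1)$, because $Nh\to\infty$ implies $N^{-1}\sum_kK_h(X-x_k)\to1$. As $E(\psi_0\mid X)=0$, $P_n\{(\eta_n-\eta)^T\psi_0\}$ has mean zero and variance $o(1/n)$. This proves (11). ∎

**Lemma A.3.** *Assume* (A1)–(A5), *and let $r=\max(|\beta|,|\beta'|,\delta_n)$. Uniformly in $\beta,\beta'\in\mathcal B$,*
$$Q_n(\beta',\beta)-Q_n(0,\beta)=P_n\ell_{\beta'}+h^2B^T\beta'+\beta^TC\beta'-\tfrac12\beta'^TC\beta'+O(r^{\gamma+1})+o_P(r^\gamma+h^2r).$$

**Proof.** The definition of $\delta_n$ and the restrictions on $(\gamma,H)$ give
$$n^{-1}\le r^\gamma,\qquad n^{-1/2}r^H\le r^\gamma,\qquad n^{-1/2}r^{H+1/2}\le\delta_n^{1/2}r^\gamma.\tag{14}$$
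Consequently $n^{-1/2}r\le Mr^\gamma$, $r/m\le Mn^{-1/6}r^\gamma$, and $m^{-1/2}r^{3/2}=(r^2\cdot r/m)^{1/2}\le Mn^{-1/12}r^\gamma$. In particular, $r\omega(r)\le Mn^{-c}r^\gamma$.

Let $\Delta(\theta)=\mathcal L(\beta',\theta)-\mathcal L(0,\theta)$. The left side of the assertion equals $P_n(\ell_{\beta'}+g_1+g_2-g_3)$, where
$$g_1=\Delta(\theta_\beta+e_\beta)-\Delta(\theta_\beta),\quad g_2=\Delta(\theta_\beta)-\Delta(\theta_0),\quad g_3=\mathcal L(\beta',\theta_{\beta'})-\mathcal L(\beta',\theta_0).$$

Consider the means first. By (A2), (9) and Lemma A.2,
$$\begin{aligned}Pg_1&=\beta'^TP(A^Te_0)+O_\prec\{r\omega(r)+\alpha r^\gamma+\alpha^2r\}\\&=h^2B^T\beta'+P_n(\psi_0^T\eta\beta')+o_P(r^\gamma+h^2r).\end{aligned}$$
By (9) and (A4)(i),
$$Pg_2=\beta^TC\beta'+O(r^{\gamma+1}),\qquad Pg_3=\tfrac12\beta'^TC\beta'+O(r^{\gamma+1}).$$

For the centered terms, $|g_1|\le2F\sup|e_\beta|$, and $\|g_1\|_*\prec r^H\alpha^{1/2}$ by (A3)(iii). By (10) and (14),
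$$(P_n-P)g_1\prec m^{-1/2}r^H\alpha^{1/2}+\alpha/m\le\{(\alpha/h)^{1/2}+\alpha/h\}r^\gamma.$$
Let $g_4=g_2-g_3+\psi_0^T\eta\beta'$. This function depends only on $(\beta,\beta')$ and is bounded by $MrF$. By (A3) and (9), $\|g_4\|_*\le M(r^{H+1/2}+r^\gamma)$. Lemma A.1 and (14) give $(P_n-P)g_4=o_P(r^\gamma)$.

On adding these expansions, the two terms $P_n(\psi_0^T\eta\beta')$ cancel. ∎

The next lemma is standard and follows Kim and Pollard (1990).

**Lemma A.4.** *Assume* (A2)–(A5). *For each $\varepsilon>0$ there are $M_n=O_P(1)$ such that $|(P_n-P)\ell_\beta|\le\varepsilon t^\gamma+M_n\delta_n^\gamma$ for all $\beta$. Also $P\ell_\beta\le-ct^\gamma$, and $\delta_n^{-\gamma}P_n\ell_{\delta_nb}$ converges weakly to $W(b)-\Gamma(b)$, uniformly on compact sets.*

**Proof.** By (A3)(i), the class $\{\ell_\beta:t\le\delta\}$ has an envelope of $L_2$ norm $O(\delta^H)$ and is covered by $O(u^{-q/H})$ brackets of size $u\delta^H$, $0<u\le1$. The bracketing maximal inequality (van der Vaart (1998), Corollary 19.35) gives
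$$E\sup_{t\le\delta}|(P_n-P)\ell_\beta|\le Mn^{-1/2}\delta^H.$$
The probability that $|(P_n-P)\ell_\beta|>\varepsilon t^\gamma$ somewhere in the shell $2^{k-1}\delta_n<t\le2^k\delta_n$ is therefore at most $M\varepsilon^{-1}2^{-k(\gamma-H)}$. This is summable, and the first assertion follows. The second follows from (A5) and continuity.

For the third, apply the bracketing central limit theorem for classes that change with $n$ (van der Vaart (1998), Theorem 19.28) to $\delta_n^{-H}\ell_{\delta_nb}$. Its entropy and $L_2$ equicontinuity conditions follow from (A3)(i), and the covariances converge by (3). The Lindeberg condition concerns the event that $\sup_{|b|\le L}|\ell_{\delta_nb}|>\varepsilon\delta_n^{2H-\gamma}$. Whether $\gamma>2H$ or $\gamma=2H$, this event eventually implies $F>n^c$. The condition holds because $F$ has all moments. ∎

By self-similarity, $E\sup_{|b|\le L}W(b)^2=ML^{2H}$. Summing over dyadic shells shows that $W(b)=o(|b|^\gamma)$ almost surely as $|b|\to\infty$, and that $\max_u\{W(u)-c|u|^2\}$ is integrable when $H<1$. Thus all the limiting maxima are attained. A continuous Gaussian process on $\mathbb R^q$ with nondegenerate increments almost surely has at most one maximizer (Kim and Pollard (1990), Lemma 2.6).

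For $\gamma=2$, put $\|u\|_D^2=u^TDu$ and $R=D^{-1}C$, and define
$$V(w)=\operatorname*{arg\,max}_u\{W(u)-\tfrac12\|u-w\|_D^2\}.$$
This set-valued map has a closed graph. Adding two optimality inequalities shows that it is monotone:
$$(w-w')^TD(u-u')\ge0\qquad\text{for }u\in V(w),\ u'\in V(w').\tag{15}$$
Since $W$ has stationary increments, $V(\cdot+w)-w$ has the same law as $V$. Call $w$ *flat* if $V(w)=\{u\}$ and $\sup_{u'\in V(w')}|u'-u|=o(|w'-w|)$ as $w'\to w$.

**Lemma A.5.** *Let $H<1$ and let $D$ be any positive definite matrix. Almost surely, Lebesgue almost every $w$ is flat.*

**Proof.** The set $DV(w)$ lies in the subdifferential of the finite convex function $\max_u\{W(u)-\frac12\|u\|_D^2+w^TDu\}$. Such a subdifferential is single-valued and differentiable almost everywhere (Mignot (1976), Theorem 1.3). By stationarity and Fubini's theorem, $V$ is almost surely differentiable at zero, and it suffices to prove $V'(0)=0$ almost surely.

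Let $W_1$ be an independent copy of $W$. Put $\Phi(u)=W(u)-\frac12\|u\|_D^2$, with maximizer $U$, and
$$S_\varepsilon=\max_u\{\Phi(u)+\varepsilon W_1(u)\},\qquad\Delta_\varepsilon=S_\varepsilon-S_0-\varepsilon W_1(U)\ge0.$$
By self-similarity, $S_\varepsilon$ has the law of $(1+\varepsilon^2)^{1/(2-H)}S_0$. Since $E\{W_1(U)\mid W\}=0$, we obtain $E\Delta_\varepsilon=O(\varepsilon^2)$.

Fix a path of $W$ for which $V'(0)e\ne0$ for some vector $e$; constants may now depend on this path. For small $\rho>0$, choose $u_\rho\in V(\rho e)$. Then $c\rho\le|u_\rho-U|\le M\rho$, and optimality of $u_\rho$ gives
$$\Phi(u_\rho)\ge S_0-\rho e^TD(u_\rho-U)\ge S_0-M\rho^2.$$
Hence
$$\Delta_\varepsilon\ge[\varepsilon\{W_1(u_\rho)-W_1(U)\}-M\rho^2]_+.$$
Take $\varepsilon=\rho^{2-H}$. Given $W$, the first term in the bracket is centered normal with standard deviation at least $c\rho^2$. Therefore $\varepsilon^{-2}E(\Delta_\varepsilon\mid W)\ge c\rho^{2H-2}\to\infty$. By Fatou's lemma, such paths have probability zero. ∎

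**Proof of Theorem 2.3.** For $\gamma<2$, set $D=I$ and $R=0$. We also prove the following almost sure property, which is needed for Theorem 2.1.

(T) Every sufficiently small closed $\|\cdot\|_D$-ball $\mathcal N$ centered at a point of $\mathcal F$ satisfies $T(\mathcal N)\subset\operatorname{int}\mathcal N$.

If $\gamma<2$, then $T$ is constant and equal to the maximizer of $\mathbb Z$, and both claims are immediate.

If $\gamma=2$, then $R$ is self-adjoint for the inner product defined by $D$, with eigenvalues in $[0,1)$. Thus $\|R\|_D<1$. When $H=1$, the second difference $W(b+2u)-2W(b+u)+W(b)$ has variance $4v(u)-v(2u)=0$, so $W(b)=b^T\xi$ for a normal vector $\xi$. Then $T(b)=Rb+D^{-1}(\xi+\mu)$ is a contraction, and again both claims follow.

Now let $\gamma=2$ and $H<1$. Parametrize the graph $\{(w,u):u\in V(w)\}$ by $z=(w+u)/2$. By (15),
$$\|w-w'\|_D^2+\|u-u'\|_D^2\le4\|z-z'\|_D^2.$$
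Thus $w=w(z)$ and $u=u(z)$ are Lipschitz functions on a closed set $\mathcal Z$. As a function of $u'$,
$$\|u'-z\|_D^2=\tfrac12\|u'-w\|_D^2+\tfrac12\|u'-u\|_D^2+\text{constant},$$
so $u(z)$ maximizes $W(u')-\|u'-z\|_D^2$. Lemma A.5, applied with $2D$, shows that $u(z)$ has derivative zero almost everywhere on $\mathcal Z$. Since $w=2z-u$, both $w(z)$ and $w(z)-Ru(z)$ have Jacobian $2^q$ almost everywhere on $\mathcal Z$.

The area formula states that $\int\chi|\det g'|\,dz=\int\sum_{g(z)=y}\chi(z)\,dy$ for Lipschitz $g$ and measurable $\chi\ge0$ (Evans and Gariepy (1992), Section 3.3). Apply it to both maps. With $\mathcal P_y=\{(w,u):u\in V(w),\ w-Ru=y\}$, we get
$$\int\sum_{(w,u)\in\mathcal P_y}\chi(w,u)\,dy=2^q\int_{\mathcal Z}\chi\{w(z),u(z)\}\,dz=\int\sum_{u\in V(w)}\chi(w,u)\,dw.\tag{16}$$

Translating $w$ and $u$ by the same vector $d$ preserves the law of the graph, the difference $u-w$, and flatness. It translates $y$ by $(I-R)d$, and $I-R=D^{-1}G$ is invertible. Hence neither the expected number of pairs in $\mathcal P_y$ with $w$ not flat, nor $E\sum_{\mathcal P_y}\varphi_1(u-w)$ for a given $\varphi_1\ge0$, depends on $y$.

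First take $\chi=I(w\text{ is not flat})$. The right side of (16) vanishes by Lemma A.5. So, for each fixed $y$, almost surely every pair in $\mathcal P_y$ has $w$ flat.

Next take $\chi=I(w-Ru\in[0,1]^q)\varphi_1(u-w)$. Taking expectations in (16) gives
$$E\sum_{\mathcal P_y}\varphi_1(u-w)=E\Big[\varphi_1(U)\int I\{(I-R)w-RU\in[0,1]^q\}\,dw\Big]=\frac{\det D}{\det G}E\varphi_1(U).$$

Completing the square in (4) shows that $T(b)=V(Rb+y)$ with $y=D^{-1}\mu$. Thus $(w,u)\mapsto u$ is a bijection from $\mathcal P_y$ to $\mathcal F$, and $u=G^{-1}\{D(u-w)+\mu\}$ on $\mathcal P_y$. This proves (5), and in particular $\mathcal F$ is almost surely finite. Flatness gives $T(b)=\bar b+o(|b-\bar b|)$ at each $\bar b\in\mathcal F$, which implies (T). ∎

**Proof of Theorem 2.1.** Suppose first that $\tau<\infty$. Call $\beta'$ a successor of $\beta$ if it maximizes $Q_n(\cdot,\beta)$ to within $n^{-2}$.

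*Step 1: localization.* Lemmas A.1 and A.2 give $\sup|Q_n-Q|=o_P(1)$. Also $Q(\beta',\beta)\le Q(\beta',\beta')$ and $Q(0,\beta)\ge Q(0,0)-M|\beta|^2$. By Lemma A.4, every successor satisfies $c|\beta'|^\gamma\le M|\beta|^2+o_P(1)$. Thus $\beta'$ is small when $\beta$ is small.

Fix $\varepsilon_1>0$. Young's inequality gives $h^2r\le M\delta_n^{\gamma-1}r\le\varepsilon_1r^\gamma+O(\delta_n^\gamma)$. By (3) and Lemmas A.3 and A.4, with probability tending to one and for all $u,\beta$ in a sufficiently small fixed ball,
$$\big|Q_n(u,\beta)-Q_n(0,\beta)-\{-\Gamma(u)+\beta^TC_*u-\tfrac12u^TC_*u\}\big|\le M\varepsilon_1(|u|+|\beta|)^\gamma+O_P(\delta_n^\gamma).$$
The expression in braces is maximal at $u=R\beta$, and falls short of its maximum by at least $c|u-R\beta|^\gamma$. Comparing a successor with $R\beta$ therefore gives
$$c|\beta'-R\beta|^\gamma\le M\varepsilon_1(|\beta'-R\beta|+|\beta|)^\gamma+O_P(\delta_n^\gamma).$$

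Choose $\varepsilon>0$ with $\nu=\|R\|_D+\varepsilon<1$, and with $\varepsilon\le R/2$ in case (ii). Taking $\varepsilon_1$ small, we find a $\|\cdot\|_D$-ball $\mathcal U$ about zero and $M_n=O_P(1)$ such that, with probability tending to one,
$$\|\beta'-R\beta\|_D\le\varepsilon\|\beta\|_D+M_n\delta_n\qquad(\beta\in\mathcal U).\tag{17}$$
Hence, with probability tending to one, sequences started in $\mathcal U$ remain there, and $b_j=\beta^{(j)}/\delta_n$ satisfies
$$\|b_{j+k}\|_D\le\nu^k\|b_j\|_D+M_n/(1-\nu).\tag{18}$$
Since $\delta_n\ge1/n$, all iterates with $j\ge j_n/2$ are uniformly $O_P(1)$.

*Step 2: the limiting iteration.* Every subsequence has a further subsequence along which $M_n$, the process in Lemma A.4 and the normalized remainder in Lemma A.3 converge jointly in distribution. By the almost sure representation theorem (van der Vaart and Wellner (1996), Theorem 1.10.4), we may assume almost sure convergence and fix a sample path. Then $M_n$ is bounded and, uniformly for $(u,b)$ in compact sets,
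$$\delta_n^{-\gamma}\{Q_n(\delta_nu,\delta_nb)-Q_n(0,\delta_nb)\}\to\mathbb Z(u)-\tfrac12(u-b)^TC_*(u-b)+\tfrac12b^TC_*b.$$
Since $n^{-2}=o(\delta_n^\gamma)$, this and (17) imply the following property.

(S) If rescaled points converge to $b$ as $n\to\infty$, their rescaled successors are bounded and have all their cluster points in $T(b)$.

Choose arbitrarily small disjoint balls as in (T), one about each point of $\mathcal F$. By (S) and compactness, for large $n$ no sequence leaves such a ball after entering it.

If $b\notin\mathcal F$ and $b'\in T(b)$, then
$$\mathbb Z(b')\ge\mathbb Z(b')-\tfrac12(b'-b)^TC_*(b'-b)>\mathbb Z(b).$$
Take a compact set containing all iterates with $j\ge j_n/2$, and remove the interiors of the balls. By (S) and compactness, for large $n$ every step from the remaining set increases $\mathbb Z$ by at least a fixed positive amount. As $\mathbb Z$ is bounded on compact sets, every sequence enters a ball within a bounded number of further steps.

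Hence $\mathcal F_n(\mathcal U)$ lies in the union of the balls. It also meets each ball, since we may start at $\delta_n$ times its center. This proves $\mathcal F_n(\mathcal U)\to\mathcal F$, and the same holds for every smaller neighborhood.

Now suppose no $\beta\ne0$ maximizes $Q(\cdot,\beta)$. By continuity and compactness, for $\beta\notin\mathcal U$ every successor satisfies
$$Q(\beta',\beta')\ge Q(\beta',\beta)\ge\max Q(\cdot,\beta)-o_P(1)\ge Q(\beta,\beta)+c-o_P(1).$$
With probability tending to one, all sequences therefore reach $\mathcal U$ in a bounded number of steps. This completes (i).

*Step 3: a scalar parameter.* Let $\beta^{(0)}<0$, so that $b_0\to-\infty$. By (17), $b_{j+1}\le Rb_j/2+M$ whenever $b_j<0$. For large fixed $L$, the first iterate that is at least $-L$ is thus at most $-RL/2+M\le\min\mathcal F$. By (18), it occurs by time $\lceil j_n/2\rceil$, and all later iterates are bounded.

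Let $\bar b$ be the right endpoint of the ball about $\min\mathcal F$. Monotonicity (15) and (T) give $T(b)\subset(-\infty,\bar b)$ for all $b\le\bar b$. By (S), for large $n$ the sequence never passes $\bar b$. The ball that it enters is therefore the one about $\min\mathcal F$. The case $\beta^{(0)}>0$ is symmetric, and (ii) follows.

*Step 4: dominant bias.* Let $\tau=\infty$ and $B\ne0$. By Lemmas A.3 and A.4, uniformly over $|\beta|,|\beta'|\le L\delta_n$,
$$Q_n(\beta'+\delta_nB,\beta)-Q_n(\beta',\beta)=h^2\delta_n\{|B|^2+o_P(1)\}.$$
With probability tending to one this exceeds $n^{-2}$, and then no two consecutive iterates lie within $L\delta_n$ of zero. As $L$ is arbitrary, (iii) follows. ∎

## Appendix B. Proofs for Profiling

We keep the notation of Appendix A. The additional condition is as follows.

**(PR)** $\alpha\,\omega(\delta_n)=O(n^{-c}\delta_n^\gamma)$ for some $c>0$.

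Since $\delta_n^\gamma\ge1/n$, $\gamma\le2$ and $s\ge1/2$,
$$\alpha\,\omega(\delta_n)\delta_n^{-\gamma}\le\alpha^2n^{1/2}+\alpha m^{-1/2}n^{3/4}+\alpha/h.$$
Each term decreases polynomially when $1/6<a<1/4$. In particular, (PR) always permits $h\propto n^{-1/5}$.

**Lemma B.1.** *Assume* (A1)–(A4). *Uniformly in $\beta\in\mathcal B$,*
$$Q_n(\beta,\beta)-Q_n(0,0)-P_n\ell_\beta\prec\alpha\,\omega(t).$$

**Proof.** By (A2), the left side is $P_ng$, where
$$g=\int_0^1\Big[(e_\beta-e_0)^T\psi(\beta,\theta_\beta+ze_\beta)+e_0^T\{\psi(\beta,\theta_\beta+ze_\beta)-\psi(0,\theta_0+ze_0)\}\Big]dz.$$
Write $\omega=\omega(t)$. By Lemma A.2, (8) and $\Psi(\beta,\theta_\beta)=0$,
$$Pg\prec\omega\alpha+\alpha(\omega+\alpha t)\le3\alpha\omega.$$
Also $\sup|g|/F\prec\alpha$, and (A3)(ii) gives $\|g\|_*\prec\omega+\alpha(t^s+\omega^{1/2})$. By (10),
$$(P_n-P)g\prec m^{-1/2}\{\omega+\alpha(t^s+\omega^{1/2})\}+\alpha/m\le4\alpha\omega,$$
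where we used $m^{-1/2}\le\min(\alpha,\omega^{1/2})$. ∎

**Proof of Theorem 2.2.** The function $\omega(t)$ is increasing and $\omega(t)/t^\gamma$ is decreasing. By (PR) and Lemma B.1, uniformly in $\beta$,
$$Q_n(\beta,\beta)-Q_n(0,0)=P_n\ell_\beta+o_P(t^\gamma+\delta_n^\gamma).$$
Lemma A.4 now gives $\widehat\beta_{PR}=O_P(\delta_n)$. It also shows that the rescaled profile criterion converges, uniformly on compact sets, to $W-\Gamma$, whose maximizer $b^*$ is unique. Hence $\widehat\beta_{PR}/\delta_n\xrightarrow{d}b^*$.

The process $P_n\ell_\beta$ involves no bandwidth and is the same as in Lemma A.3. Including the present remainder in the almost sure representation of Step 2 gives the joint convergence. ∎

**Proof of Corollary 2.1.** If $\tau=\infty$ and $B\ne0$, equivalence fails by Theorem 2.1(iii) and Theorem 2.2. Let $\tau<\infty$. By joint convergence, equivalence holds if and only if $\mathcal F=\{b^*\}$ almost surely.

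Since $C$ is nonnegative definite, $\det D/\det G=1$ if and only if $C=0$. As $\mathcal F$ is nonempty, Theorem 2.3 shows that it is almost surely a single point if and only if (b) holds. That point is then the maximizer of $\mathbb Z$, which equals $b^*$ if $\mu=0$.

It remains to treat $\mu\ne0$. A centered Gaussian measure on a separable Banach space gives positive mass to every ball about zero. Thus, for every $\varepsilon>0$, the event that $|W(b)|\le\varepsilon(1+|b|^\gamma)$ for all $b$ has positive probability. On this event, $b^*$ and $\mathbb Z(b^*)$ tend to zero uniformly as $\varepsilon\to0$, whereas
$$\max\mathbb Z\ge\max_b\{\mu^Tb-\Gamma(b)\}-o(1).$$
The last maximum is positive because $\gamma>1$. So, with positive probability, $b^*$ does not maximize $\mathbb Z$, and equivalence fails. ∎
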